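# ON APPROXIMATING PRIORS BY MIXTURES OF BAYESIAN BOOTSTRAPS

Claude

*Autonomous unpublished manuscript*

Dalal and Hall proved that, over a compact Hausdorff or Polish sample space, mixtures of Dirichlet processes are weakly dense among all priors. A short proof is given which needs only the law of large numbers and Fubini's theorem, and which holds for every topological sample space. The approximating prior is a finite average of Bayesian bootstrap distributions, so not even the existence theorem for Dirichlet processes is required. For separable metric sample spaces, the same computation gives one explicit approximating sequence together with an almost sure coupling. Under measurability and continuity assumptions, the approximation of parametric Bayes models and of their no-sample Bayes rules follows.

*AMS 2020 subject classifications.* Primary 62G99; secondary 60G57, 60B10.

*Key words and phrases.* Adequacy, Bayesian bootstrap, mixture of Dirichlet processes, law of large numbers.

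**1. Introduction.** A Bayesian who observes data in a space $\mathcal X$ describes the unknown sampling distribution by a prior $\mathcal Q$ on the set $\mathcal M(\mathcal X)$ of probability measures. The Dirichlet processes of Ferguson [7] and their mixtures, introduced by Antoniak [1], are convenient priors, and one asks whether they can express every opinion approximately. The main theorem of Dalal and Hall ([4], Section 4, Theorems 2 and 3) says that they can. If $\mathcal X$ is compact Hausdorff, or a Borel subset of a complete separable metric space, then the class MDP of these mixtures is *adequate*:

$$\overline{\mathrm{MDP}}=\mathcal M(\mathcal M(\mathcal X)), \tag{1}$$

where both levels carry the weak topology.

Their proof approximates a prior by point masses, and a point mass by a Dirichlet prior. In the compact case the first step uses the Riesz representation theorem, weak compactness and the Krein–Milman theorem. The second uses the description of weak convergence by continuity sets, a refinement of these sets to a partition, and Dirichlet moments. The Polish case is sketched separately. The shortest variant known to us takes the mixtures $\int\mathcal D(nF)\,\mathcal Q(dF)$, a special case of their Theorem 4. This disposes of the first step but keeps the second. It also requires the Dirichlet prior with a general parameter, constructed as a Borel measure on $\mathcal M(\mathcal X)$ depending measurably on that parameter.

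In this paper we prove (1) by simulating data sets from $\mathcal Q$ and averaging their Bayesian bootstraps. The passage through point masses is kept from [4]. The simplification comes from using a *sample* from $F$, in place of $F$ itself, as the Dirichlet parameter. The process is then a finite sum, and its integrals are ratios of two sample means. Both steps thereby become instances of the law of large numbers. None of the tools listed above is needed, and there are no cases, because no property of $\mathcal X$ is used. The whole proof consists of formula (2) and the two paragraphs proving Theorem 1.

The ingredients are known. The Bayesian bootstrap is due to Rubin [14]. Its large-sample behavior was studied by Lo [9], and its analysis through exponential weights is standard (see Ray and van der Vaart [12]). Approximation of a measure by sampling from it goes back to Varadarajan [15]. Two-level sampling with ordinary empirical measures appears in Meizis [10] and in Catalano and Lavenant [2]. Hjort ([8], Section 2.2), reporting work with Ongaro, puts Dirichlet weights on sampled points to approximate the Dirichlet process itself. Mixtures of conjugate priors in parametric families are treated by Dalal and W. J. Hall [5] and by Diaconis and Ylvisaker [6]; on a two-point space, our Theorem 2 is a form of the Bernstein polynomial idea in [6]. What is offered here is the resulting proof of (1), which we have not seen elsewhere.

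For Polish spaces, Regazzini and Sazonov [13] construct approximating mixtures in the Prokhorov metric and also treat posteriors and error bounds, which we do not. Dalal [3] studies adequacy in another formulation. These two descriptions rest on the abstract of [13] and on the account in [4].

**2. Preliminaries.** Let $\mathcal X$ be a nonempty topological space and $\mathcal M(\mathcal X)$ the set of its Borel probability measures. Write $Pf=\int f\,dP$, and let $|\cdot|$ be the maximum norm on Euclidean space. By definition, the weak topology has as a neighborhood base at $F$ the open sets

$$\{P:|Pf-Ff|<\delta\},$$

where $\delta>0$, $k\ge1$ and $f:\mathcal X\to R^k$ is bounded and continuous. A *prior* is a Borel probability measure on $\mathcal M(\mathcal X)$. The space $\mathcal M(\mathcal M(\mathcal X))$ of priors is topologized in the same way.

The Dirichlet distribution with parameters $a_1,\dots,a_k\ge0$, not all zero, is the law of $(Z_1,\dots,Z_k)/\sum_l Z_l$. Here the $Z_l$ are independent gamma variables with shapes $a_l$ and scale 1, and shape 0 means $Z_l=0$. Let $\alpha$ be a finite nonzero measure. A random element $P$ of $\mathcal M(\mathcal X)$ is a *Dirichlet process* with parameter $\alpha$ if, for every Borel partition $A_1,\dots,A_k$, the vector $(P(A_l))_l$ is Dirichlet with parameters $(\alpha(A_l))_l$. Its law is written $\mathcal D(\alpha)$. The class MDP consists of the priors $\int\mathcal D(\alpha_u)\,H(du)$, with $H$ a probability measure and $\alpha_u$ a transition measure. In particular it contains all finite averages of Dirichlet priors.

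Throughout, $W_1,W_2,\dots$ are independent exponential variables with mean 1. For a finite string $\mathbf x=(x_1,\dots,x_n)$ of points of $\mathcal X$, repetitions allowed, the *Bayesian bootstrap* is

$$P_{\mathbf x}=\frac{W_1\delta_{x_1}+\dots+W_n\delta_{x_n}}{W_1+\dots+W_n}. \tag{2}$$

It is a continuous function of $(W_1,\dots,W_n)\in(0,\infty)^n$, so it has a Borel law $\mathcal D_{\mathbf x}$ on $\mathcal M(\mathcal X)$. For a Borel partition $A_1,\dots,A_k$, the sums $Z_l=\sum_{i:\,x_i\in A_l}W_i$ are independent gamma variables with shapes $\#\{i:x_i\in A_l\}$. Hence $P_{\mathbf x}$ is a Dirichlet process with parameter $\delta_{x_1}+\dots+\delta_{x_n}$.

For their spaces, Dalal and Hall admit only regular measures at both levels. Everything below holds unchanged under that convention. Indeed, $P_{\mathbf x}$ has finite support, and $\mathcal D_{\mathbf x}$ is a continuous image of the uniform law on a compact simplex, so both are regular. Regularity of the prior being approximated is never used.

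We use the law of large numbers in its usual form: averages of i.i.d. integrable random vectors converge to their mean almost surely, and hence in probability.

**3. The adequacy of mixtures of Bayesian bootstraps.** For (1) only continuous test functions $\varphi$ are needed. Allowing a null set of discontinuities costs nothing and will serve in Section 4.

THEOREM 1. *Let $\mathcal X$ be any nonempty topological space and $\mathcal Q$ any prior. Let $\varphi:\mathcal M(\mathcal X)\to R^d$ be bounded, Borel measurable and continuous at $\mathcal Q$-almost every point. For each $\varepsilon>0$ there are finite strings $\mathbf x^1,\dots,\mathbf x^m$ such that*

$$\Big|\frac1m\sum_{j=1}^m\mathcal D_{\mathbf x^j}\varphi-\mathcal Q\varphi\Big|<\varepsilon .$$

*In particular, finite averages of the Dirichlet priors $\mathcal D_{\mathbf x}$ are dense in $\mathcal M(\mathcal M(\mathcal X))$, and* (1) *holds.*

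PROOF. We may assume $|\varphi|\le1$. Put $\eta=\varepsilon/4$. Let $F$ be a continuity point of $\varphi$, and choose a neighborhood $\mathcal O=\{P:|Pf-Ff|<\delta\}$ on which $|\varphi-\varphi(F)|<\eta$. Let $\mathbf X=(X_1,\dots,X_n)$ be an i.i.d. sample from $F$, independent of the $W_i$. By the law of large numbers,

$$P_{\mathbf X}f=\frac{n^{-1}\sum_{i=1}^nW_if(X_i)}{n^{-1}\sum_{i=1}^nW_i}\longrightarrow Ff \tag{3}$$

in probability. By Fubini's theorem, $\int\mathcal D_{\mathbf x}(\mathcal O)\,F^n(d\mathbf x)=\Pr\{|P_{\mathbf X}f-Ff|<\delta\}\to1$. So some string $\mathbf x$ has $\mathcal D_{\mathbf x}(\mathcal O)>1-\eta$, and for this string

$$|\mathcal D_{\mathbf x}\varphi-\varphi(F)|\le\eta+2\mathcal D_{\mathbf x}(\mathcal O^c)<3\eta. \tag{4}$$

Now draw $F_1,F_2,\dots$ independently from $\mathcal Q$. Almost surely they are all continuity points of $\varphi$, and $m^{-1}\sum_{j\le m}\varphi(F_j)\to\mathcal Q\varphi$ by the law of large numbers. Fix such an outcome, and an $m$ for which this average is within $\eta$ of $\mathcal Q\varphi$. For each $j\le m$ choose a string $\mathbf x^j$ satisfying (4) with $F=F_j$. The total error is less than $4\eta=\varepsilon$. ∎

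No measurability problem arises when $\mathcal X$ is not metrizable. Fubini's theorem is applied to an event defined by the Euclidean variables $W_i$ and $f(X_i)$, and strings are chosen for only finitely many fixed measures.

**4. Interpretation and applications of the theorem.** Dalal and Hall interpret (1) through the Skorokhod–Dudley representation theorem. They also caution that weak convergence of priors need not give convergence in law of the masses of given Borel sets. For separable metric spaces, formula (3) supplies a representation directly, along a sequence for which these masses do converge. It also proves (1) for such spaces in a single step.

We use two standard facts about a separable metric space $\mathcal X$ (see [11], Chapter II). The topology of $\mathcal M(\mathcal X)$, and hence its Borel $\sigma$-algebra, is generated by countably many maps $P\mapsto Pf_r$ with $f_r$ bounded and continuous. Also, $P\mapsto P(A)$ is Borel measurable for each Borel set $A$.

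THEOREM 2. *Let $\mathcal X$ be a separable metric space. Draw $F$ from a prior $\mathcal Q$ and, given $F$, draw $X_1,X_2,\dots$ i.i.d. from $F$, all independently of the $W_i$. Put $P_n=P_{(X_1,\dots,X_n)}$. Then the law $\mathcal P_n$ of $P_n$ is in* MDP*, and $P_n\to_w F$ almost surely, so that $\mathcal P_n\to_w\mathcal Q$. Moreover, $P_n(A)\to F(A)$ almost surely for each Borel set $A$.*

PROOF. The two facts ensure that the sampling scheme is well defined and that $P_n$ is measurable. Conditioning on the sample gives $\mathcal P_n=\int\mathcal D_{\mathbf x}\,H_n(d\mathbf x)$, where $H_n$ is the law of $(X_1,\dots,X_n)$. Conditionally on $F$, the strong law gives (3) almost surely for each bounded Borel $f$. Taking $f=f_1,f_2,\dots$ shows that $P_n\to_wF$ almost surely, and bounded convergence gives $\mathcal P_n\to_w\mathcal Q$. Taking $f=1_A$ gives the last assertion. ∎

Consider next a parametric model $\{P_\theta:\theta\in\Theta\}$ on any topological space $\mathcal X$, with a prior $\tau$ on $\Theta$. Assume that $\theta\mapsto P_\theta$ is measurable for the Borel $\sigma$-algebra of $\mathcal M(\mathcal X)$, and let $\mathcal Q_0$ be the law of $P_\theta$. Suppose that $g(\theta)=\hat g(P_\theta)$ is to be estimated, where $\hat g:\mathcal M(\mathcal X)\to R$ is Borel measurable and continuous at $\mathcal Q_0$-almost every point. Let $\pi$ be the law of $g(\theta)$ under $\tau$.

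COROLLARY. *Under these assumptions, let $\mathcal O$ be an open set containing every $P_\theta$. Any weak neighborhood of $\mathcal Q_0$ contains a sequence $\mathcal R_k$ of finite mixtures of Dirichlet priors such that*

(i) $\mathcal R_k(\mathcal O)\to1$;

(ii) *the law $\pi_k$ of $\hat g$ under $\mathcal R_k$ converges weakly to $\pi$. Hence $T(\pi_k)\to T(\pi)$ for every functional $T$ on $\mathcal M(R)$ that is weakly continuous at $\pi$.*

PROOF. We may take the neighborhood to be $\{\mathcal R:|\mathcal R\varphi_0-\mathcal Q_0\varphi_0|<\delta\}$, with $\varphi_0$ bounded and continuous. Enumerate as $h_1,h_2,\dots$ the functions equal to 1 on $(-\infty,a]$, equal to 0 on $[b,\infty)$ and linear in between, for rational $a<b$. These determine weak convergence on $R$. The function $1_{\mathcal O}$ is continuous at each point of $\mathcal O$, and $\mathcal Q_0(\mathcal O)=1$. So Theorem 1 applies to

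$$\varphi=(\varphi_0,\,1_{\mathcal O},\,h_1\circ\hat g,\dots,h_k\circ\hat g),\qquad\varepsilon=\delta/k,$$

and the resulting mixtures $\mathcal R_k$ have the stated properties. ∎

As an example, take the loss $\rho(g(\theta)-t)$ considered in [4], where $\Psi=\rho'$ is bounded, continuous, strictly increasing and takes both signs. For a law $\nu$ on $R$, the function $\lambda_\nu(t)=\int\Psi(y-t)\,\nu(dy)$ is continuous, strictly decreasing and takes both signs. Its unique zero $T(\nu)$ minimizes $\int[\rho(y-t)-\rho(y)]\,\nu(dy)$ and is the no-sample Bayes rule. For $\eta>0$ we have

$$\lambda_\pi(T(\pi)-\eta)>0>\lambda_\pi(T(\pi)+\eta).$$

Since $\pi_k\to_w\pi$, the function $\lambda_{\pi_k}$ has the same signs at these two points for all large $k$. Thus the nonparametric Bayes rules $T(\pi_k)$ converge to the parametric rule $T(\pi)$.

Finally, the mixtures $\mathcal R_k$ may have small support. For any Dirichlet prior $\mathcal D(\alpha)$, however, the mixtures $(1-k^{-1})\mathcal R_k+k^{-1}\mathcal D(\alpha)$ still satisfy (i) and (ii), and their supports contain that of $\mathcal D(\alpha)$. The description of that support in [4], and the limit theorems given there for general Dirichlet parameters (Section 4, Theorems 1 and 4), are neither used nor reproved here.

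## REFERENCES

[1] ANTONIAK, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152–1174.

[2] CATALANO, M. and LAVENANT, H. (2024). Hierarchical integral probability metrics: a distance on random probability measures with low sample complexity. arXiv:2402.00423.

[3] DALAL, S. R. (1978). On the adequacy of mixtures of Dirichlet processes. *Sankhyā Ser. A* **40** 185–191.

[4] DALAL, S. R. and HALL, G. J., JR. (1980). On approximating parametric Bayes models by nonparametric Bayes models. *Ann. Statist.* **8** 664–672.

[5] DALAL, S. R. and HALL, W. J. (1983). Approximating priors by mixtures of natural conjugate priors. *J. Roy. Statist. Soc. Ser. B* **45** 278–286.

[6] DIACONIS, P. and YLVISAKER, D. (1985). Quantifying prior opinion. In *Bayesian Statistics 2* 133–156. North-Holland, Amsterdam.

[7] FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

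[8] HJORT, N. L. (2003). Topics in nonparametric Bayesian statistics. In *Highly Structured Stochastic Systems*. Oxford University Press. arXiv:2605.20817.

[9] LO, A. Y. (1987). A large sample study of the Bayesian bootstrap. *Ann. Statist.* **15** 360–375.

[10] MEIZIS, R. (2018). Convergence of metric two-level measure spaces. arXiv:1805.00853.

[11] PARTHASARATHY, K. R. (1967). *Probability Measures on Metric Spaces*. Academic Press, New York.

[12] RAY, K. and VAN DER VAART, A. (2021). On the Bernstein–von Mises theorem for the Dirichlet process. *Electron. J. Statist.* **15**. arXiv:2008.01130.

[13] REGAZZINI, E. and SAZONOV, V. V. (2000). Approximation of laws of random probabilities by mixtures of Dirichlet distributions with applications to nonparametric Bayesian inference. *Teor. Veroyatnost. i Primenen.* **45** 103–124.

[14] RUBIN, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* **9** 130–134.

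[15] VARADARAJAN, V. S. (1958). On the convergence of sample probability distributions. *Sankhyā* **19** 23–26.
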